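# Sharp concentration for sums with dependent weights under every noise law and every modulus of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constants, how large $n^{-1}\sum_i w_i(\hat\theta)Y_i$ can be when the $Y_i$ are independent and centered and $\hat\theta$ is an arbitrary estimator in an $\ell_1$-ball of $\mathbb R^p$. The $Y_i$ need only be integrable. The weights are bounded functions whose gradients have a given modulus of continuity $\omega$, and no linear structure is assumed. The upper bound holds for all $n,p$ with a universal constant. For $p\ge n^{1+\gamma}$ it is sharp for every noise law, every $\omega$ and every moment order. Under finite variance, the rate $\sqrt{\log(2p)/n}$ holds if and only if $\omega(t)/t\in L^2(0,1)$. Under tails of index $q\in(1,2)$, the corresponding criterion is $\omega(t)/t\in L^q(0,1)$. This corrects and extends an inequality of Zhang and Huang. As an application, we bound the local stochastic Lipschitz constant of general nonlinear losses.

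**Keywords:** high-dimensional data; multiplier empirical processes; dependent weights; heavy tails; mutual information

**Mathematics Subject Classification:** 60E15, 62J07

## 1. Introduction

Regression models with many more parameters than observations are usually fitted with an $\ell_1$-penalty, and their finite-sample analysis rests on concentration inequalities. When the loss is nonlinear, this analysis produces sums of noise variables whose weights are functions of the fitted parameter. The weights then depend on the whole sample, so inequalities for independent summands do not apply directly.

Let $Y_1,\dots,Y_n$ be independent centered random variables, and let $w_1,\dots,w_n$ be functions on $B_r:=\{\theta\in\mathbb R^p:\|\theta\|_1\le r\}$ with $|w_i|\le1$. The worst case of such a sum over all estimators $\hat\theta\in B_r$ is
$$S:=\sup_{\theta\in B_r}\Big|\frac1n\sum_{i=1}^n w_i(\theta)Y_i\Big|.$$
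Throughout, we write
$$\eta:=\frac{\log(2p)}n,\qquad \mu:=\frac1n\sum_{i=1}^n\mathrm E|Y_i|,\qquad \sigma^2:=\frac1n\sum_{i=1}^n\mathrm EY_i^2 .$$
For a random variable $X$, let $\|X\|_s:=(\mathrm E|X|^s)^{1/s}$, and let $\|X\|_{\theta_2}:=\sup_{k\ge1}[\mathrm EX^{2k}/(2k-1)!!]^{1/(2k)}$ be its sub-Gaussian norm. Let $(Y_i')$ be an independent copy of $(Y_i)$. For sub-Gaussian noise and arbitrary bounded weights, Theorem 1 of Zhang and Huang [19] states that, with probability at least $1-\delta$,
$$\Big|\frac1n\sum_{i=1}^n w_i(\hat\theta)Y_i\Big|\le4\sqrt{\frac1n\sum_{i=1}^n\|Y_i-Y_i'\|_{\theta_2}^2}\sqrt{\frac{\log\delta^{-1}}n}+2\sigma\sqrt{2\eta}. \tag{1.1}$$

Boundedness alone does not imply (1.1). Take $p=r=1$, Rademacher variables $Y_i$, and $\hat\theta=\sum_i2^{-i}Y_i$. Since $\hat\theta$ determines the sample, there are smooth functions with $|w_i|\le1$ and $w_i(\hat\theta)=Y_i$. The left side of (1.1) is then $1$, while the right side tends to $0$. The gap is in equation (3.5) of [19], which writes $w_i(\theta)=a_i^\top\theta$ with vectors $a_i$ that in general depend on $\theta$. The argument is valid for linear weights. The contraction principle (Theorem 4.12 in [11]) extends it in the following well-known way.

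**Lemma 1.** *[Single-index weights] If $w_i(\theta)=\phi_i(x_i^\top\theta)$, where $\phi_i$ is $1$-Lipschitz, $\phi_i(0)=0$ and $\|x_i\|_\infty\le1/r$, then $\mathrm ES\le4\sigma\sqrt{2\eta}$.*

Chi [4, 5] and van de Geer [18] obtained the rate $\sqrt\eta$ for losses depending on one or several linear indices, with constants that grow with the number of indices; see also [13]. For general nonlinear losses, Theorem 4.3 of [18] requires $p\le n$. Feldman [6] showed that Lipschitz continuity in $\ell_1$ does not ensure uniform convergence unless $n$ is at least of order $p$. The multiplier inequalities of Mendelson [14] and of Han and Wellner [8] allow heavy tails, but they take the complexity of the function class as an input, and that complexity is the unknown here. For functions with Lipschitz gradients, González, Guzmán and Paquette [7] proved versions of Maurey's sampling lemma [16]. Inserting these into Dudley's integral gives the order $\sqrt\eta\log n$.

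Our aim is to find the exact order of $S$, in the worst case over weights of prescribed smoothness, for each law of $(Y_i)$. We know of no earlier two-sided bound of this kind. The main point is that the scales of a chaining argument do not each cost $\log(2p)$. They share a single budget of $\log(2p)$, and every way of dividing that budget is realized, up to constants, by some weights.

Several ingredients are borrowed. The bias estimate for Maurey sampling, the use of finite differences to control gradients, and telescoping over sample sizes all appear in [7]. Bounding a selection bias by mutual information is due to Russo and Zou [17]. It was combined with chaining in [1] and with self-couplings in [12]. Telescoping of information along an exchangeable sequence is familiar from proofs of de Finetti theorems [2]. The deviation estimate follows Kontorovich [10]. At a single scale, the lower bound adapts the disjoint bumps of [6] and the truncation and blocking ideas of [9, 15].

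Section two states the results and applies them to nonlinear regression losses. Section three contains the proofs, followed by the lemmas they use. Section four concludes.

## 2. Sharp concentration for dependent summations

### 2.1. Main results

We write $C,c$ for positive universal constants, and $c_\gamma$ for a positive constant depending only on $\gamma$.

**Definition 1.** *[Weights with a given modulus] A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. The class $\mathcal W_\omega$ consists of the $C^1$ functions $w:B_r\to[-1,1]$ such that*
$$r\|\nabla w(\theta)-\nabla w(\theta')\|_\infty\le\omega(\|\theta-\theta'\|_1/r),\qquad\theta,\theta'\in B_r .$$

Every finite family of $C^1$ weights bounded by one lies in some $\mathcal W_\omega$. If all second partial derivatives are bounded by $H/r^2$ with $H\ge1$, one can take $\omega(t)=Ht$.

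The smoothness enters through the scales
$$t_k:=\min\{t:\omega(t)\ge2^{-k}\},\qquad k\ge0 .$$
We have $t_0\le1$, and concavity gives $t_{k+1}\le t_k/2$. The noise enters through
$$\Lambda(v):=\inf_{\tau\ge0}\Big\{\frac1n\sum_{i=1}^n\mathrm E|Y_i|1_{\{|Y_i|>\tau\}}+\Big(\frac vn\sum_{i=1}^n\mathrm EY_i^21_{\{|Y_i|\le\tau\}}\Big)^{1/2}\Big\},\qquad v\ge0 .$$
This function is nondecreasing. The definition and the Cauchy–Schwarz inequality give
$$\Lambda(av)\le\sqrt a\,\Lambda(v)\quad(a\ge1),\qquad \mu\min\{1,\sqrt v\}\le\Lambda(v)\le\min\{\mu,\sigma\sqrt v\}. \tag{2.1}$$
The two are combined in
$$\Gamma:=\sup\Big\{\sum_{k\ge0}2^{-k}\Lambda(v_k/t_k):\ v_k\ge0,\ \sum_{k\ge0}v_k\le\eta\Big\}. \tag{2.2}$$

**Theorem 1.** *[Two-sided bound for weighted dependent sums] Let $Y_1,\dots,Y_n$ be independent, integrable and centered, and let $\omega$ be a modulus.*

*(i) For all $n,p\ge1$, all $w_1,\dots,w_n\in\mathcal W_\omega$ and every convex $\Phi\ge0$,*
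$$\mathrm ES\le C\,\Gamma,\qquad \mathrm E\Phi(S-\mathrm ES)\le\mathrm E\Phi\Big(\frac1n\sum_{i=1}^n(Y_i-Y_i')\Big).$$

*(ii) If $p\ge n^{1+\gamma}$ for some $\gamma\in(0,1]$, there are $w_1,\dots,w_n\in\mathcal W_\omega$ with $\mathrm ES\ge c_\gamma\Gamma$.*

*Consequently, with $\bar Y:=n^{-1}\sum_iY_i$, for $p\ge n^{1+\gamma}$ and every $s\ge1$,*
$$c_\gamma(\Gamma+\|\bar Y\|_s)\le\sup_{w_1,\dots,w_n\in\mathcal W_\omega}\|S\|_s\le C\,\Gamma+2\|\bar Y\|_s. \tag{2.3}$$

For the usual noise laws, $\Gamma$ reduces to one integral. For $1<q\le2$, put
$$\rho_q:=\eta^{1-1/q}\Big\{(q-1)\int_\eta^\infty\Big(\frac{\min\{\omega(t),1\}}t\Big)^qdt\Big\}^{1/q}.$$

**Corollary 1.** *[Explicit rates and the exact smoothness condition]*

*(a) For every noise law, $c\mu\rho_2\le\Gamma\le C\sigma\rho_2$.*

*(b) If the $Y_i$ are i.i.d. and $P(|Y_1|>y)\asymp y^{-q}$ for $y\ge1$, where $1<q<2$, then $\Gamma\asymp\rho_q$, with constants depending only on the law of $Y_1$.*

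*(c) Fix $\omega$ and a centered law for i.i.d. noise. Suppose the law is as in (b), or has finite positive variance, in which case put $q=2$. Then $\sup_{w_i\in\mathcal W_\omega}\mathrm ES=O(\eta^{1-1/q})$ uniformly in $n,p$ if and only if*
$$\int_0^1(\omega(t)/t)^q\,dt<\infty. \tag{2.4}$$

For example, let $\omega(t)=t^\alpha$ and $\eta\le1/2$. Then $\rho_q$ is of order $\eta^{\min\{\alpha,1-1/q\}}$ if $\alpha\ne1-1/q$, and of order $\eta^{1-1/q}\log^{1/q}(1/\eta)$ if $\alpha=1-1/q$. For $\omega(t)=Ht$ we get $\rho_2\asymp\min\{1,\sqrt{H\eta}\}$.

The shared budget in (2.2) is needed for sharpness. If $\omega(t)\asymp\sqrt t\log^{-a}(1/t)$ near zero and the variance is finite, the rate $\sqrt\eta$ holds exactly when $a>1/2$. A union bound at each scale amounts to taking every $v_k=\eta$, and it reaches this rate only when $a>1$.

The next statement replaces (1.1).

**Corollary 2.** *[Sub-Gaussian noise] Let the $Y_i$ be independent, centered and sub-Gaussian, and let $w_i\in\mathcal W_\omega$. With probability at least $1-\delta$, simultaneously for all $\hat\theta\in B_r$,*
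$$\Big|\frac1n\sum_{i=1}^nw_i(\hat\theta)Y_i\Big|\le\sqrt2\sqrt{\frac1n\sum_{i=1}^n\|Y_i-Y_i'\|_{\theta_2}^2}\sqrt{\frac{\log\delta^{-1}}n}+C\sigma\rho_2 .$$

The reduction of the first constant from $4$ to $\sqrt2$ already follows from [10]. The new part is the second term.

### 2.2. Applications: Local stochastic Lipschitz constants of nonlinear losses

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. with law $\mathbb P$, and let $\mathbb P_n$ be the empirical measure. Let $l(\xi,\beta)$ be a loss that is $C^1$ in $\beta$ on the ball $\{\|\beta-\beta^*\|_1\le R\}$. In oracle inequalities for the Lasso, the tuning parameter is chosen to dominate the local stochastic Lipschitz constant [4, 18, 19]
$$T:=\sup_{0<\|\beta-\beta^*\|_1\le R}\frac{|(\mathbb P_n-\mathbb P)[l(\xi,\beta)-l(\xi,\beta^*)]|}{\|\beta-\beta^*\|_1}.$$

**Theorem 2.** *[Bernstein-type bound for $T$] Let $\omega$ be a modulus with $D^2:=\int_0^1(\omega(t)/t)^2dt<\infty$. Suppose that, on this ball,*
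$$\|\nabla l(\xi,\beta^*)\|_\infty\le G(\xi),\qquad\|\nabla l(\xi,\beta)-\nabla l(\xi,\beta')\|_\infty\le G(\xi)\,\omega(\|\beta-\beta'\|_1/R).$$
*Then $\mathrm ET\le CD\|G(\xi)\|_2\sqrt\eta$. If also $\mathrm EG(\xi)^k\le k!g^k$ for all $k\ge2$, then with probability at least $1-\delta$,*
$$T\le CDg\Big\{\sqrt{\frac{\log(2p/\delta)}n}+\frac{\log\delta^{-1}}n\Big\}. \tag{2.5}$$

Consider negative binomial regression with known dispersion $\vartheta$ and a bounded log-mean $h(x,\beta)$. The loss is
$$l((x,y),\beta)=(\vartheta+y)\log(\vartheta+e^{h(x,\beta)})-y\,h(x,\beta).$$
Let $h$ be any function whose first and second partial derivatives in $\beta$ are bounded by $b$. Differentiating twice shows that Theorem 2 applies with $\omega(t)=t$ and $G=(\vartheta+y)\max\{b,R(b+b^2/4)\}$. Negative binomial responses are not sub-Gaussian, but with bounded means they satisfy the moment condition. Thus (2.5) gives the usual order $\sqrt{\log(2p)/n}$ for the tuning parameter, without index structure and without any restriction on $p$.

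## 3. Theoretical proofs

By rescaling, we take $r=1$. We write $[m]=\{1,\dots,m\}$ and denote the coordinate vectors by $e_a$. The vector $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ consists of independent Rademacher variables, independent of the data. Entropy and mutual information, in natural units, are denoted by $\mathsf H$ and $\mathsf I$.

Let $m_k$ be the power of two in $[1/t_k,2/t_k)$, so that $m_{k+1}\ge2m_k$. For $k\ge1$, put
$$s_k:=2^{k/4}\sqrt{t_k}\le1,\qquad \ell_k:=8\{2^{-k}/s_k+\omega(s_k)\}.$$
Lemmas 2–6 are stated and proved in section 3.2.

### 3.1. Proofs of main results

**Proof of Theorem 1(i):** Replacing $Y_i$ by $Y_i'$ changes $S$ by at most $|Y_i-Y_i'|/n$. Since $\epsilon_i|Y_i-Y_i'|$ has the law of $Y_i-Y_i'$, the second assertion follows from Lemma 4. By symmetrization, the first follows from
$$\mathrm E\sup_{\theta\in B_1}\Big|\frac1n\sum_{i=1}^n\epsilon_iY_iw_i(\theta)\Big|\le C\,\Gamma. \tag{3.1}$$
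For later use, we prove (3.1) for integrable $Y_i$, centered or not, and random $w_i\in\mathcal W_\omega$, with any joint law independent of $\epsilon$.

*Step 1: Reduction to the simplex.* Let $\Delta$ be the probability simplex in $\mathbb R^{2p}$. Define
$$f_i(x):=w_i(x_1-x_{p+1},\dots,x_p-x_{2p}),\qquad F(x):=\frac1n\sum_i\epsilon_iY_if_i(x).$$
The linear map used here is an $\ell_1$-contraction taking $\Delta$ onto $B_1$, so each $f_i$ satisfies the hypotheses of Lemma 2.

Fix $x_0\in\Delta$. The symmetry of $F$ gives $\mathrm E\sup|F|\le\mathrm E|F(x_0)|+2\mathrm E\sup F$. Splitting each $Y_i$ at level $\tau$ gives $\mathrm E|F(x_0)|\le\Lambda(1/n)\le2\Gamma$. By continuity and monotone convergence, it remains to bound $\mathrm E\max_{\Delta_0}F$ for each finite ordered set $\Delta_0\subset\Delta$.

In Steps 2 and 3 we condition on $(Y_i,w_i)_{i\le n}$. Expectations, written $\mathrm E_*$, and information quantities refer to the conditional law.

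*Step 2: The shared budget.* Let $\hat x=\hat x(\epsilon)$ be the first maximizer of $F$ in $\Delta_0$. Given $\epsilon$, draw $Z_1,Z_2,\dots\in[2p]$ independently from $\hat x$, and set
$$U_k:=(Z_1,\dots,Z_{m_k}),\qquad U_k':=(Z_{m_k+1},\dots,Z_{2m_k}).$$
Fix $K$, and let $\psi_{i0},\dots,\psi_{iK}$ be the functions that Lemma 2 provides for $f_i$. Then
$$\mathrm E_*F(\hat x)\le\sum_{k=0}^KA_k+\frac{2^{1-K}}n\sum_i|Y_i|,\qquad A_k:=\frac1n\mathrm E_*\sum_i\epsilon_iY_i\psi_{ik}(U_k). \tag{3.2}$$

Put $a(m):=\mathsf H(Z_1,\dots,Z_m)/m\ge0$, where $\epsilon$ is averaged out. By exchangeability,
$$a(m)-a(2m)=\frac1{2m}\mathsf I(Z_1,\dots,Z_m;Z_{m+1},\dots,Z_{2m})\ge0 .$$
These differences telescope along the powers of two, and $a(1)\le\log(2p)$. Since the $m_k$ are distinct powers of two,
$$V_k:=\frac{\mathsf I(U_k;U_k')}{2nm_k}\quad\text{satisfies}\quad\sum_kV_k\le\eta. \tag{3.3}$$

*Step 3: Resampling.* Let $k\ge1$. Given $(\epsilon,U_k)$, draw $\tilde U_k$ from the conditional law of $U_k'$ given $U_k$ alone. Then $\epsilon\to U_k\to\tilde U_k$ is a Markov chain, and $(U_k,\tilde U_k)$ has the law of $(U_k,U_k')$. Data processing gives
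$$\mathsf I(\epsilon;\tilde U_k)\le\mathsf I(U_k;\tilde U_k)=2nm_kV_k,\qquad \mathsf I(\epsilon;U_k,\tilde U_k)=\mathsf I(\epsilon;U_k)\le nm_k\eta .$$
The blocks $U_k,U_k'$ are i.i.d. given $\epsilon$, so Lemma 2 gives
$$\mathrm E_*[\psi_{ik}(U_k)-\psi_{ik}(\tilde U_k)]^2=\mathrm E_*[\psi_{ik}(U_k)-\psi_{ik}(U_k')]^2\le\frac{\ell_k^2}{2m_k}.$$
Write $\psi_{ik}(U_k)=\psi_{ik}(\tilde U_k)+[\psi_{ik}(U_k)-\psi_{ik}(\tilde U_k)]$ and apply Lemma 3 to each part. In the notation of that lemma, for all $\tau,\tau'\ge0$,
$$A_k\le4\cdot2^{-k}\Lambda_{Y,\tau}(4m_kV_k)+\frac{\ell_k}{\sqrt{2m_k}}\Lambda_{Y,\tau'}(2m_k\eta).$$

Now average over $(Y_i,w_i)_{i\le n}$ and put $v_k:=\mathrm EV_k$. Apply Cauchy–Schwarz to the square roots, take the infimum over deterministic $\tau,\tau'$, and use (2.1). This gives
$$\mathrm EA_k\le12\cdot2^{-k}\Lambda(v_k/t_k)+\ell_k\sqrt{t_k}\,\Lambda(\eta/t_k). \tag{3.4}$$
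By (3.3), the first terms sum to at most $12\Gamma$. Lemma 3 applied directly to $U_0$ gives $\mathrm EA_0\le\Lambda(2m_0\eta)\le2\Gamma$.

*Step 4: The remaining terms.* By (2.2), $2^{-j}\Lambda(\eta/t_j)\le\Gamma$ for every $j$. Choosing $j$ with $t_{j+1}<s\le t_j$ shows that
$$\omega(s)\Lambda(\eta/s)\le2\Gamma,\qquad0<s\le t_0 .$$
Take $s=s_k\sqrt{t_0}$, which satisfies $t_k\le s\le2^{-k/4}t_0$. Concavity gives $\omega(s_k)\le\omega(s)/\sqrt{t_0}$, and (2.1) gives $\sqrt{t_k}\Lambda(\eta/t_k)\le\sqrt s\Lambda(\eta/s)$. Therefore
$$\ell_k\sqrt{t_k}\,\Lambda(\eta/t_k)\le8\cdot2^{-k/4}\Gamma+8\sqrt{s/t_0}\,\omega(s)\Lambda(\eta/s)\le24\cdot2^{-k/8}\Gamma .$$
Summing (3.4) and letting $K\to\infty$ in the expectation of (3.2) proves (3.1). ∎

**Proof of Theorem 1(ii):** Put $L:=\log(2p)$. If $\gamma L<8$, then $n<e^{8/\gamma}$. Taking one suitable weight equal to $1$ and the others equal to $0$ gives $\mathrm ES\ge\mu/n\ge\Gamma/(2n)$, which suffices. Assume from now on that $\gamma L\ge8$.

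*Step 1: Finitely many scales.* Choose $(v_k)$ in (2.2) with value at least $\Gamma/2$. Let $M$ be the power of two in $[n,2n)$, and let $k^*$ be the first index with $m_{k^*}\ge M$. For $k\le k^*$, put $M_k:=\min\{m_k,M\}$ and $u_k:=1+nv_k$. Since $k^*+1\le\log_2(4n)\le3L$, we have $\sum_{k\le k^*}u_k\le4L$. By (2.1), $\Lambda\le\mu$, with equality on $[1,\infty)$. Hence
$$\Gamma\le4\sum_{k\le k^*}2^{-k}\Lambda(M_ku_k/n).$$

*Step 2: Scales that can be superposed.* Group the indices $k<k^*$ according to the value of $2^{-k}m_k$, and let $\{k^*\}$ be one further group. Let $J$ consist of the smallest index of each group. For $j\in J$, let $\bar u_j\ge1$ be the sum of the $u_k$ over its group.

If $k$ is in the group of $j$, then $M_k=2^{k-j}M_j$. By (2.1), the $k$th term above is at most $2^{-(k-j)/2}2^{-j}\Lambda(M_j\bar u_j/n)$. Thus
$$\Gamma\le16\sum_{j\in J}2^{-j}\Lambda(M_j\bar u_j/n),\qquad|J|\le\sum_{j\in J}\bar u_j\le4L. \tag{3.5}$$
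We also have
$$\sum_{j\in J}2^{-j}\min\{1,M_jh\}\le10\,\omega(h),\qquad h>0. \tag{3.6}$$
Indeed, each term is at most $2\omega(t_j)\min\{1,h/t_j\}\le2\omega(h)$ by concavity. Among $j<k^*$, the terms with $M_jh\ge1$ are distinct powers of two, so they sum to at most $4\omega(h)$. The other terms with $j<k^*$ are $h$ times distinct powers of two, so they also sum to at most $4\omega(h)$. Adding the term $j=k^*$ proves (3.6).

*Step 3: Counting coordinates.* Put $\kappa:=\gamma/64$ and $d_j:=\lceil\kappa\bar u_j\rceil$. Let $J'\subset J$ index the $\lceil\kappa|J|\rceil$ largest terms of the first sum in (3.5). By (2.1) and (3.5),
$$\sum_{j\in J'}2^{-j}\Lambda(M_jd_j/n)\ge\frac{\kappa^{3/2}}{16}\Gamma,\qquad\sum_{j\in J'}d_j\le8\kappa L+1\le\frac{\gamma L}4. \tag{3.7}$$
Since $n\le p^{1-\gamma/2}$, we have $\log(p/M)\ge\gamma L/2-2\ge\gamma L/4$. Therefore
$$\Omega:=[M]\times\prod_{j\in J'}[2^{d_j}]$$
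has at most $p$ elements. We identify it with a subset of $[p]$.

*Step 4: The weights.* For $j\in J'$, choose $\pi_j:[M]\to[M_j]$ with fibers of equal size. Define a linear map $P_j:\mathbb R^p\to\mathbb R^{[M_j]\times[2^{d_j}]}$ by $P_je_{(a,z)}=e_{(\pi_j(a),z_j)}$ for $(a,z)\in\Omega$, and by zero on the other coordinates. It is an $\ell_1$-contraction, so its transpose is an $\ell_\infty$-contraction.

Let $g_{1j},\dots,g_{nj}$ be given by Lemma 6 with $(m,d)=(M_j,d_j)$, and let $C_0$ be the constant there. Set
$$w_i(\theta):=\frac1{10C_0}\sum_{j\in J'}2^{-j}g_{ij}(P_j\theta).$$
Then $|w_i|\le1$, and (3.6) shows that $w_i\in\mathcal W_\omega$.

For any words $\zeta_j\in[2^{d_j}]^{M_j}$, $j\in J'$, consider
$$\theta=\frac1M\sum_{a=1}^Me_{(a,\,(\zeta_j(\pi_j(a)))_{j\in J'})}\in B_1 .$$
In the notation of Lemma 6, $P_j\theta=x^{\zeta_j}$ for every $j\in J'$. Hence one parameter realizes the best word at all scales at once. Lemma 6 and (3.7) give
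$$\mathrm ES\ge c\sum_{j\in J'}2^{-j}\Lambda(M_jd_j/n)\ge c_\gamma\Gamma .$$

Finally, the upper bound in (2.3) is part (i) with $\Phi(x)=|x|^s$. The lower bound follows from part (ii) and from the choice $w_i\equiv1$. ∎

**Proof of Corollary 1:** Let $\Gamma_q$ be (2.2) with $\Lambda(v)$ replaced by $\min\{1,v\}^{1-1/q}$. Let $k_0$ be the first index with $t_{k_0}\le\eta$. By Hölder's inequality and its equality case, the largest possible contribution of the indices $k<k_0$ is
$$a:=\eta^{1-1/q}\Big(\sum_{k<k_0}2^{-kq}t_k^{1-q}\Big)^{1/q}.$$
The other indices contribute at most $2^{1-k_0}$, and they contribute $2^{-k_0}$ when $v_{k_0}=\eta$. Thus $\Gamma_q\asymp a+2^{-k_0}$, which gives
$$\Gamma_q^q\asymp\eta^{q-1}\sum_{k\ge0}2^{-kq}\max\{t_k,\eta\}^{1-q}=\eta^{q-1}(q-1)\int_\eta^\infty t^{-q}\sum_{k:\,t_k\le t}2^{-kq}\,dt .$$
The condition $t_k\le t$ means $2^{-k}\le\omega(t)$, so the inner sum is of order $\min\{\omega(t),1\}^q$. Hence $\Gamma_q\asymp\rho_q$ with universal constants. Part (a) now follows from (2.1).

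For (b), it suffices to show $\Lambda(v)\asymp v^{1-1/q}$ for $0<v\le1$. The choice $\tau=v^{-1/q}$ gives the upper bound. For any event $E$ with $P(E)\le v$, Cauchy–Schwarz gives $\mathrm E|Y_1|1_E\le\Lambda(v)$. Taking $E=\{|Y_1|>bv^{-1/q}\}$ with a sufficiently large constant $b$ gives the lower bound.

In (c), sufficiency follows from Theorem 1(i). Necessity follows from Theorem 1(ii) with $p=n^2$ and $n\to\infty$. ∎

**Proof of Corollary 2:** If $X$ is symmetric, expanding the exponential gives $\mathrm Ee^{\lambda X}\le\exp(\lambda^2\|X\|_{\theta_2}^2/2)$. Use this for $X=Y_i-Y_i'$ in Theorem 1(i) with $\Phi(x)=e^{\lambda x}$. Chernoff's bound and Corollary 1(a) finish the proof. ∎

**Proof of Theorem 2:** Since $\omega(t)/t$ is nonincreasing, $\omega(s)\le D\sqrt s$ for $s\le1$. In particular $D\ge1$. Write
$$l(\xi,\beta)-l(\xi,\beta^*)=\nabla l(\xi,\beta^*)^\top(\beta-\beta^*)+e(\xi,\beta).$$
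By symmetrization and the sub-Gaussian maximal inequality, the linear part contributes at most $2\|G\|_2\sqrt{2\eta}$ to $\mathrm ET$.

For $s\in\{1,1/2,1/4,\dots\}$ and $\theta\in B_1$, put
$$w_i(\theta):=\frac{e(\xi_i,\beta^*+sR\theta)}{G(\xi_i)\,sR\,\omega(s)},$$
with $w_i=0$ if $G(\xi_i)=0$. These random weights belong to $\mathcal W_{\omega_s}$, where $\omega_s(t):=\omega(st)/\omega(s)$. For this modulus,
$$\rho_2^2\le\eta\{1+sD^2/\omega(s)^2\}\le2\eta sD^2/\omega(s)^2 .$$
Apply symmetrization, (3.1) with $Y_i=G(\xi_i)$, and Corollary 1(a), whose proof does not use centering. On the shell $sR/2<\|\beta-\beta^*\|_1\le sR$, the remainder contributes at most
$$C\omega(s)\|G\|_2\,\rho_2\le C\sqrt s\,D\|G\|_2\sqrt\eta .$$
Summing over $s$ proves the bound on $\mathrm ET$.

On the whole ball, $\|\nabla l\|_\infty\le(1+\omega(1))G\le2DG$. So Lemma 4 applies to $T$ with $d_i=2D\{G(\xi_i)+G(\xi_i')\}/n$, and $\mathrm Ed_i^k\le k!(4Dg/n)^k$. Expanding $\mathrm E\cosh(\lambda d_i)$ gives
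$$\log\mathrm Ee^{\lambda(T-\mathrm ET)}\le32\lambda^2D^2g^2/n,\qquad0\le\lambda\le n/(8Dg).$$
Chernoff's bound yields (2.5). ∎

### 3.2. Some lemmas

For $x\in\Delta$, the symbols $\mathrm E_x$ and $\mathrm{Var}_x$ refer to i.i.d. draws $Z_1,Z_2,\dots$ from $x$.

**Lemma 2.** *[Multiscale sampling representation] Let $f:\Delta\to[-1,1]$ be $C^1$ with $\|\nabla f(x)-\nabla f(x')\|_\infty\le\omega(\|x-x'\|_1)$. For each $K$ there are functions $\psi_k:[2p]^{m_k}\to\mathbb R$, $0\le k\le K$, such that for all $x\in\Delta$,*
$$\Big|f(x)-\sum_{k=0}^K\mathrm E_x\psi_k(Z_1,\dots,Z_{m_k})\Big|\le2^{1-K}.$$
*Moreover $|\psi_0|\le1$, and for $k\ge1$ we have $|\psi_k|\le4\cdot2^{-k}$ and $\mathrm{Var}_x\psi_k\le\ell_k^2/(4m_k)$.*

**Proof:** Let $\mathcal B_mf(x):=\mathrm E_xf(m^{-1}\sum_{l\le m}e_{Z_l})$ be the Bernstein polynomial of $f$. The points $m^{-1}\{\sum_{l\le j}e_{Z_l}+(m-j)x\}$, $0\le j\le m$, form a martingale in $\Delta$ whose increments have $\ell_1$-norm at most $2/m$. At each step the linear Taylor term of $f$ has mean zero. The remainder is at most $(2/m)\int_0^1\omega(2u/m)du\le(2/m)\omega(1/m)$ in absolute value. Hence
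$$|f-\mathcal B_mf|\le2\omega(1/m). \tag{3.8}$$

Let $\partial_{ab}$ denote the derivative in the direction $e_a-e_b$. Then $\partial_{ab}f$ has modulus of continuity $2\omega$. Differentiating the polynomial gives
$$\partial_{ab}\mathcal B_mf(x)=\mathrm E_x\int_0^1\partial_{ab}f\Big(\frac{\sum_{l<m}e_{Z_l}+ue_a+(1-u)e_b}m\Big)du .$$
Draws from $x$ and $x'$ can be coupled with $\mathrm E\|e_{Z_l}-e_{Z_l'}\|_1=\|x-x'\|_1$. By Jensen's inequality, $\partial_{ab}\mathcal B_mf$ therefore also has modulus $2\omega$.

Put $h_0:=f$ and $h_k:=f-\mathcal B_{m_{k-1}}f$ for $k\ge1$. For $k\ge1$, (3.8) gives $|h_k|\le4\cdot2^{-k}$, and $\partial_{ab}h_k$ has modulus $4\omega$. The segment from $(1-s_k)x+s_ke_b$ to $(1-s_k)x+s_ke_a$ lies in $\Delta$, within distance $2s_k$ of $x$. The average of $\partial_{ab}h_k$ over it is at most $8\cdot2^{-k}/s_k$ in absolute value. Thus
$$|\partial_{ab}h_k(x)|\le8\cdot2^{-k}/s_k+4\omega(2s_k)\le\ell_k. \tag{3.9}$$

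Set $X_{K+1}:=x$. For $k=K,\dots,0$, let $X_k$ be the empirical distribution of $m_k$ independent draws from $X_{k+1}$. Then $\mathrm Eh_k(X_k)=\mathrm Ef(X_k)-\mathrm Ef(X_{k-1})$ for $k\ge1$. Consequently
$$\sum_{k=0}^K\mathrm Eh_k(X_k)=\mathcal B_{m_K}f(x),$$
which is within $2^{1-K}$ of $f(x)$ by (3.8).

Realize each draw at a level $k<K$ by copying a uniformly chosen member of the sample at level $k+1$. These choices are independent of the values drawn at level $K$. The $m_k$ members of level $k$ descend from at most $m_k$ distinct members of level $K$. Number these ancestors by a uniformly random injection into $[m_k]$. Let $\lambda_l$ be the fraction of level $k$ descending from ancestor $l$, with $\lambda_l=0$ if $l$ is unused.

Then $X_k$ has the law of $\sum_{l\le m_k}\lambda_le_{Z_l}$ with $\lambda$ independent of $(Z_l)$. The law of $\lambda$ does not depend on $x$, and $\mathrm E\lambda_l=1/m_k$. Define
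$$\psi_k(z):=\mathrm Eh_k\Big(\sum_{l\le m_k}\lambda_le_{z_l}\Big).$$
Then $\mathrm E_x\psi_k=\mathrm Eh_k(X_k)$, and $\psi_k$ inherits the uniform bound on $h_k$. For $k\ge1$, (3.9) shows that changing one $z_l$ changes $\psi_k$ by at most $\ell_k/m_k$. A function of independent variables with bounded differences $c_l$ has variance at most $\frac14\sum_lc_l^2$ (Corollary 3.2 in [3]), which gives the last claim. ∎

**Lemma 3.** *[Information bound, cf. [17]] Let $U$ be a finite-valued random variable, jointly distributed with $\epsilon$. Suppose that $\mathrm E\varphi_i(U)^2\le a^2$ for each $i$, where $a\ge0$. For $y\in\mathbb R^n$ and $\tau\ge0$,*
$$\frac1n\mathrm E\sum_i\epsilon_iy_i\varphi_i(U)\le a\,\Lambda_{y,\tau}\big(2\,\mathsf I(\epsilon;U)/n\big),$$
*where $\Lambda_{y,\tau}(v):=\frac1n\sum_i|y_i|1_{\{|y_i|>\tau\}}+\big(\frac vn\sum_iy_i^21_{\{|y_i|\le\tau\}}\big)^{1/2}$.*

**Proof:** Put $b_i:=\|\mathrm E[\epsilon_i\mid U]\|_2\le1$, so that $|\mathrm E\epsilon_i\varphi_i(U)|\le ab_i$. Pinsker's inequality and the independence of the signs give
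$$\sum_ib_i^2\le2\sum_i\mathsf I(\epsilon_i;U)\le2\,\mathsf I(\epsilon;U).$$
Use $b_i\le1$ for the indices with $|y_i|>\tau$, and Cauchy–Schwarz for the others. ∎

**Lemma 4.** *[Convex comparison, cf. [10]] Let $\xi_1,\dots,\xi_n$ be independent, with an independent copy $(\xi_i')$. Suppose that $F=F(\xi_1,\dots,\xi_n)$ is integrable and changes by at most $d_i(z,z')=d_i(z',z)$ when its $i$th argument changes from $z$ to $z'$. Then, for every convex $\Phi\ge0$,*
$$\mathrm E\Phi(F-\mathrm EF)\le\mathrm E\Phi\Big(\sum_i\epsilon_id_i(\xi_i,\xi_i')\Big).$$

**Proof:** Given $\xi_1,\dots,\xi_{i-1}$, the $i$th martingale difference of $F$ has the form $g(\xi_i)-\mathrm Eg(\xi_i')$, with $|g(z)-g(z')|\le d_i(z,z')$. For convex $\Psi\ge0$, Jensen's inequality and symmetry give
$$\mathrm E\Psi\big(g(\xi_i)-\mathrm Eg(\xi_i')\big)\le\mathrm E\Psi\big(\epsilon_i|g(\xi_i)-g(\xi_i')|\big)\le\mathrm E\Psi\big(\epsilon_id_i(\xi_i,\xi_i')\big).$$
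The last step holds because $\Psi(u)+\Psi(-u)$ is nondecreasing for $u\ge0$. Apply this to translates of $\Phi$, replacing the martingale differences from the last to the first by independent copies of $\epsilon_id_i(\xi_i,\xi_i')$. ∎

In the last two lemmas, the $Y_i$ are as in Theorem 1.

**Lemma 5.** *[Blocking] For every integer $N\ge1$ there are disjoint, possibly empty, sets $I_1,\dots,I_N\subset[n]$ with*
$$\frac1n\sum_{l=1}^N\mathrm E\Big|\sum_{i\in I_l}Y_i\Big|\ge\frac{\Lambda(N/n)}{48}.$$

**Proof:** We may assume $\mu>0$. By continuity, choose $\tau>0$ so that the masses $\nu_i:=\mathrm E\min\{|Y_i|/\tau,Y_i^2/\tau^2\}$ sum to $N$. This value of $\tau$ shows that $\Lambda(N/n)\le2\tau N/n$.

Make each index with $\nu_i\ge1$ a block of its own. Collect the others greedily into blocks of mass in $[1,2)$, leaving mass less than $1$ unused. There are between $1$ and $N$ blocks, and their total mass is at least $\max\{1,N-1\}\ge N/2$. It suffices to show that each block $I$ satisfies
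$$\mathrm E\Big|\sum_{i\in I}Y_i\Big|\ge\frac\tau{12}\sum_{i\in I}\nu_i .$$
For a singleton this is immediate.

For a block of mass in $[1,2)$, put $Q:=(\sum_{i\in I}Y_i^2)^{1/2}$, and let $Q_i$ be the same expression with $Y_i$ omitted. If $\mathrm EQ\le\tau$, independence and Jensen's inequality give, with $0/0=0$,
$$\mathrm EQ\ge\sum_{i\in I}\mathrm E\frac{Y_i^2}{|Y_i|+Q_i}\ge\sum_{i\in I}\mathrm E\frac{Y_i^2}{|Y_i|+\tau}\ge\frac\tau2\sum_{i\in I}\nu_i .$$
So $\mathrm EQ\ge\tau/2$ in all cases. Symmetrization and Khintchine's inequality give $\mathrm E|\sum_IY_i|\ge\mathrm EQ/(2\sqrt2)\ge\tau/6$, as required. ∎

**Lemma 6.** *[Extremal weights at one scale] Let $m,d\ge1$ be integers and $b=2^d$. For $\zeta\in[b]^m$ put $x^\zeta:=m^{-1}\sum_{l\le m}e_{(l,\zeta(l))}$. There are $C^1$ functions $g_1,\dots,g_n$ from the unit $\ell_1$-ball of $\mathbb R^{[m]\times[b]}$ to $[-1,1]$ such that, with $C_0=1680$,*
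$$\|\nabla g_i(x)-\nabla g_i(x')\|_\infty\le C_0\min\{1,m\|x-x'\|_1\},\qquad\mathrm E\max_\zeta\frac1n\sum_ig_i(x^\zeta)Y_i\ge c\,\Lambda(md/n).$$

**Proof:** Let $\mathcal C\subset[b]^m$ be a maximal set of words, any two of which agree in at most $3m/5$ positions. Maximality and Chernoff's bound give
$$\log|\mathcal C|\ge-\log P\{\mathrm{Bin}(m,1/b)>3m/5\}\ge m\Big\{\frac35\log\frac{3b}5+\frac25\log\frac{2b}{5(b-1)}\Big\}\ge cmd .$$
The last step holds because the relative entropy in braces is positive for every $b\ge2$ and is asymptotic to $\frac35\log b$. In particular $|\mathcal C|\ge2$, and $N:=\lfloor\log_2|\mathcal C|\rfloor\ge\max\{1,cmd\}$ after decreasing $c$.

Take $I_1,\dots,I_N$ from Lemma 5. Assign to the words $\zeta\in\mathcal C$ vectors $a(\zeta)\in\{-1,0,1\}^n$ that are constant on each block, vanish off the blocks, and realize all sign patterns on the blocks. By Lemma 5 and (2.1),
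$$\mathrm E\max_{\zeta\in\mathcal C}\frac1n\sum_ia_i(\zeta)Y_i\ge c\,\Lambda(md/n). \tag{3.10}$$

Put $\phi(u):=\int_0^u\min\{1,(2-z)_+\}dz$ and $\chi(u):=(20u-19)_+^2$. Define
$$R_\zeta(x):=\frac1m\sum_{l=1}^m\phi(mx_{l,\zeta(l)}),\qquad g_i(x):=\sum_{\zeta\in\mathcal C}a_i(\zeta)\chi(R_\zeta(x)).$$
Since $\phi(u)\le\min\{|u|,3/2\}$, on the unit ball we have $R_\zeta\le1$. For distinct $\zeta,\zeta'\in\mathcal C$ we also have
$$R_\zeta(x)+R_{\zeta'}(x)\le\|x\|_1+\frac35\cdot\frac32\le\frac{19}{10}.$$
So at each point at most one word has $R_\zeta>19/20$, and only that word contributes to $g_i$ or $\nabla g_i$. Thus $|g_i|\le1$. Since $R_\zeta(x^\zeta)=1$, we get $g_i(x^\zeta)=a_i(\zeta)$ for $\zeta\in\mathcal C$, and (3.10) gives the second claim.

On $(-\infty,1]$, the function $\chi'$ is bounded by $40$ and is $800$-Lipschitz. Also $\|\nabla R_\zeta\|_\infty\le1$, and $\nabla R_\zeta$ is $m$-Lipschitz from $\ell_1$ to $\ell_\infty$. Hence $\nabla(\chi\circ R_\zeta)$ is bounded by $40$ and is $840m$-Lipschitz. At most two words contribute to $\nabla g_i(x)-\nabla g_i(x')$, which gives the first claim. ∎

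## 4. Conclusions

A sum whose bounded weights depend on an arbitrary estimator in an $\ell_1$-ball need not concentrate. Once the modulus of continuity of the gradients is specified, the worst-case $L_s$-norm of the sum is of order $\Gamma+\|\bar Y\|_s$, for every law of the independent centered noise. This identifies the exact smoothness condition (2.4) for the rate stated in [19], together with its heavy-tailed analogue. It also gives local stochastic Lipschitz bounds for losses with no index structure.

The upper bounds hold for all $n$ and $p$. The matching lower bound is proved only for $p\ge n^{1+\gamma}$, and we do not claim sharpness in lower dimensions. The universal constants have not been optimized.
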